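# Beyond the Riccati-like Identity: Exact Convex Conditions for Nonquadratic $H_\infty$ Control, and LMIs of Uniform Size for Power-Growth Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** With quadratic costs, $H_\infty$ synthesis reduces to a matrix equation whose size is set by the dimensions of the plant. Hajar, Ghane and Hassibi extended the discrete-time, full-information theory to convex costs through a functional Riccati-like identity. We show that this identity can be unsolvable at every performance level even though controllers exist. We replace it by an inequality that is linear in the conjugate storage function, and that is necessary and sufficient for all nonnegative closed convex costs vanishing at the origin, with a level-bounded input cost. Our main result makes this condition finite-dimensional for stabilizable plants and for costs comparable to $\alpha$-th powers of Euclidean norms, with a common $\alpha\in(1,\infty)$. Linear matrix inequalities (LMIs) then determine the optimal level over all nonlinear causal controllers to within any factor $1+\varepsilon$, and yield a controller. One program suffices for homogeneous costs; otherwise there is one for each amplitude scale. The size of each program is large, but depends only on the dimensions, $\alpha$, the comparison constant and $\varepsilon$, and not on the system matrices.

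## I. Introduction and Related Works

The $H_\infty$ paradigm [1] owes much of its success to a finite-dimensional solution. For a linear plant with quadratic costs, one Riccati equation decides whether any causal controller reaches a given level [2]. That equation has the same size whether the plant settles in ten steps or in ten million.

Hajar, Ghane and Hassibi [3] used Bregman divergences to carry this structure over to even, strictly convex costs. Related work treats regulation [4] and tracking [5]. Their condition is an identity between Fenchel conjugates, derived under the assumption that the value function is smooth and strictly convex. No method is given for solving it when all three costs are prescribed. The synthesis procedures instead fix two costs and let the identity dictate the third.

For prescribed costs, one can use minimax dynamic programming [6] or set-based and polyhedral value functions [7], [8]. However, the required horizon and number of vertices can grow without bound even for planar plants (Section VI-B). The convex programs of [9] design linear controllers over a finite horizon. Polynomial Lyapunov functions admit degree bounds that are uniform in the matrices [10], but these bounds control the relative error in a growth rate. That does not control the relative error in a gain near the stability boundary.

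The contributions of this paper are the following.

- **Exact convex condition.** Under Assumption 1 below, a level is achievable if and only if an inequality that is linear in the unknown has a convex solution. No smoothness, strict convexity, evenness or rank condition is needed, and hard constraints are allowed. The storage function is constructed rather than assumed.
- **Programs of uniform size.** For stabilizable plants and costs of a common power growth, the unknown may be replaced by polynomials at a loss of $1+\varepsilon$. Their degree and the number of constraints do not depend on the system matrices. For powers of arbitrary norms, a single LMI suffices. To our knowledge, no such bound was known for nonquadratic $H_\infty$ synthesis.
- **Controller.** Feasible points of these programs give a time-invariant stabilizing controller. All three costs are chosen by the designer, and the plant may be unstable and underactuated.
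- **Strict improvement.** We give analytic, even, strictly convex costs to which our results apply and for which the identity of [3] has no admissible solution.

*Links to dissipativity and duality.* The exact condition combines known ideas: available storage [11], conjugate storage functions for dual systems [12], and Toland's duality [13]. The main novelty lies in the uniform size bound. Its key step is that the conjugate inequality, being linear, is preserved when averaged over a stationary random motion of the adjoint system. We also use the classical inner factorization [2], the Hankel bound of Boyd and Doyle [14], and the maximum-determinant argument of [15]. Gaussian smoothing followed by Taylor truncation goes back to Weierstrass. Splitting signals by amplitude comes from real interpolation [16], and averaging over shifted partitions is in the spirit of [17].

## II. Preliminaries

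### A. Notations

The Euclidean norm is $|\cdot|$, and $\|y\|_a$ is the $\ell_a$ norm of the sequence $(|y_k|)$. For a convolution operator $X$ with kernel $(X_k)$, we write $\|X\|_{\ell_1}=\sum_k\|X_k\|$, and $\|X\|_{L_\infty}$ for its $\ell_2$-induced norm. Its adjoint is $X^\top$. For $\alpha\in(1,\infty)$, we set $\beta=\alpha/(\alpha-1)$.

The Fenchel conjugate of $f$ is $f^*(\xi)=\sup_x\{\xi^\top x-f(x)\}$. We denote by $\mathcal C$ the class of closed convex functions with values in $[0,\infty]$ that vanish at the origin. Conjugation is an order-reversing involution of $\mathcal C$ [18].

### B. Nonquadratic $H_\infty$ Framework and Established Results

The plant is
$$x_{k+1}=Ax_k+Bu_k+Ew_k, \tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^d$ and $w_k\in\mathbb R^l$. The state, input and disturbance costs are $q$, $r$ and $s$. For a level $\gamma>0$, we write $\sigma=\gamma^2s$.

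**Theorem 1** ([3], revised version). *Let $E=I$, let $A$ be invertible, and let $B$ have full rank. Assume that $q,r,s$ and the value function $p$ are continuously differentiable, even, strictly convex and zero at the origin, and that $s$ is supercoercive. Put $g^*=p^*+r^*(B^\top\cdot)$. A causal time-invariant controller of level $\gamma$, with $p$ weighting the initial and terminal states, exists if and only if $g(Ax+\cdot)-\sigma(\cdot)$ has a unique maximizer for every $x$, the function $p-q$ is convex, and*
$$p^*(\xi)+r^*(B^\top\xi)=(p-q)^*(A^\top\xi)+\sigma^*(\xi). \tag{2}$$

An earlier version of [3] has concavity in place of the unique maximizer. Our proofs use neither version.

### C. Three Standard Estimates

**Lemma 1.**

1. *Let $f$ be convex with $0\le f\le c|\cdot|^a$, where $a>1$. Its subgradients at $y$ have norm at most $2^ac|y|^{a-1}$. Consequently,*
$$\sum_k|f(y_k)-f(y'_k)|\le 2^ac\,(\|y\|_a+\|y'\|_a)^{a-1}\|y-y'\|_a. \tag{3}$$
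2. *([14]) If a scalar Hankel matrix $(a_{i+j})_{i,j\ge0}$ has rank at most $n$ and $\ell_2$ norm $c$, then $\sum_k|a_k|\le2nc$. Hence a stable causal system $X$ with $n$ states satisfies $\|X\|_{\ell_1}\le C\|X\|_{L_\infty}$, where $C$ depends only on the dimensions.*
3. *The $\ell_2$ norm of a scalar convolution or Hankel operator is at most twice its $\ell_\alpha$ norm.*

*Proof.* For 1), a subgradient $\eta\ne0$ satisfies $|\eta||y|\le f(y+|y|\eta/|\eta|)$, and the only subgradient at $0$ is $0$. Hölder's inequality then gives (3).

For 2), the numbers $a_k$ fill the diagonal and the first superdiagonal. The absolute sum along each is at most the nuclear norm.

For 3), transposition fixes a Hankel matrix and reverses time in a convolution. The $\ell_\alpha$ and $\ell_\beta$ norms therefore agree, and the Riesz–Thorin theorem applies. ∎

## III. Infinite-Horizon $H_\infty$ Control with Prescribed Convex Costs

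### A. Problem Setting

**Problem 1.** Given $\gamma>0$, find a causal policy $u_k=\mathcal F_k(w_0,\dots,w_k)$ such that, from $x_0=0$,
$$\sum_{k=0}^T[q(x_k)+r(u_k)]\le\gamma^2\sum_{k=0}^Ts(w_k) \tag{4}$$
for every $T\ge0$ and all $w_k\in\operatorname{dom}s$.

We call $\gamma$ *achievable* if such a policy exists. The infimum of the achievable levels is $\gamma_{\rm opt}$. Policies may be nonlinear and time-varying. The formulation in [3] adds a terminal storage term to the left of (4), and Theorem 2 shows that this term comes for free.

### B. Assumptions

**Assumption 1.** The costs $q,r,s$ belong to $\mathcal C$, and $r$ has bounded sublevel sets.

**Assumption 2.** The pair $(A,B)$ is stabilizable. There are $\alpha\in(1,\infty)$, $\kappa\ge1$ and $Q,R,S\succ0$ such that
$$(x^\top Qx)^{\alpha/2}\le q(x)\le\kappa(x^\top Qx)^{\alpha/2}, \tag{5}$$
and likewise for $(r,R)$ and $(s,S)$.

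Assumption 2 is used only for the finite-dimensional result. Strongly convex costs in $\mathcal C$ with Lipschitz gradients satisfy (5) with $\alpha=2$. By John's ellipsoid theorem, $\alpha$-th powers of arbitrary norms satisfy it with $\kappa=\max(n,d,l)^{\alpha/2}$.

## IV. Main Results

### A. Main Theorem

**Theorem 2.** *Let Assumption 1 hold, and let $\gamma>0$.*

**(a) Exact condition.** *The following are equivalent.*

*(i) The level $\gamma$ is achievable.*

*(ii) Some $\nu\in\mathcal C$ satisfies, for all $\xi,\eta\in\mathbb R^n$,*
$$\nu(A^\top\xi+\eta)+\sigma^*(E^\top\xi)\le\nu(\xi)+q^*(\eta)+r^*(-B^\top\xi). \tag{6}$$

*(iii) Some $p\in\mathcal C$ satisfies, with $g^*=p^*+r^*(-B^\top\cdot)$,*
$$p(x)=q(x)+\sup_{\xi\in\operatorname{dom}g^*}\{\xi^\top Ax+\sigma^*(E^\top\xi)-g^*(\xi)\}. \tag{7}$$

*If $p$ solves (7), or $p=\nu^*$ for a solution of (6), then the central controller*
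$$u_k\in\arg\min_u\{r(u)+p(Ax_k+Bu+Ew_k)\} \tag{8}$$
*guarantees, from every $x_0\in\operatorname{dom}p$,*
$$p(x_{T+1})+\sum_{k=0}^T[q(x_k)+r(u_k)]\le p(x_0)+\gamma^2\sum_{k=0}^Ts(w_k). \tag{9}$$
*If also $q$ vanishes only at $0$ and $\sum_ks(w_k)<\infty$, then $x_k\to0$. When (i) holds, (7) has a least solution $p_\star$ in $\mathcal C$. The policies solving Problem 1 are exactly those that satisfy (9) with $p=p_\star$ and $x_0=0$.*

**(b) Programs of uniform size.** *Let Assumption 2 also hold, and let $\varepsilon\in(0,1)$. The parameters of the LMI feasibility programs $\mathsf P_t(\gamma)$, $t>0$, of Section IV-B, and a ratio $\Lambda>1$, can be chosen as functions of $(n,d,l,\alpha,\kappa,\varepsilon)$ alone so that:*

1. *If $\gamma$ is achievable, then $\mathsf P_t(\gamma)$ is feasible for every $t>0$.*
2. *If $\mathsf P_t(\gamma)$ is feasible for every $t\in\{\Lambda^j:j\in\mathbb Z\}$, then the causal time-invariant controller (10), (21) achieves the level $(1+\varepsilon)\gamma$.*

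*The numbers of variables and constraints in each program depend only on $(n,d,l,\alpha,\kappa,\varepsilon)$. If the costs are positively homogeneous of degree $\alpha$, the programs coincide for all $t$.*

Inequality (6) takes the place of both conditions in Theorem 1. Part (b) recovers, up to the factor $1+\varepsilon$, the independence of problem size from the dynamics that holds in the quadratic case.

**Corollary 1.** *Let $(A,B)$ be stabilizable, and let $q,r,s$ be $\alpha$-th powers of arbitrary norms, with $1<\alpha<\infty$. Let $\bar\gamma$ be the infimum of the levels at which the single program $\mathsf P_1(\gamma)$ is feasible. Then*
$$\bar\gamma\le\gamma_{\rm opt}\le(1+\varepsilon)\bar\gamma,$$
*and the size of the program depends only on $(n,d,l,\alpha,\varepsilon)$.*

**Remark 1.** In the setting of Theorem 1, a solution $p\in\mathcal C$ of (2) gives the solution $\nu=p^*$ of (6). This follows from $p^*(A^\top\xi+\eta)\le(p-q)^*(A^\top\xi)+q^*(\eta)$. The converse fails (Section VI-A). For positive definite quadratic costs and $p(x)=x^\top Px$, (6) is the classical Riccati inequality written as an LMI in $P^{-1}$.

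### B. The Feasibility Programs

Let Assumption 2 hold. From now on, $C,C_0,C_1$ denote constants depending only on $(n,d,l,\alpha,\kappa,\varepsilon)$. The value of $C$ may change from line to line.

Change coordinates in $x$, $u$ and $w$ so that $Q$, $R$ and $\gamma^{4/\alpha}S$ are identity matrices. Put $y=(x,u)$ and $\phi(y)=q(x)+r(u)$. Both $\phi$ and $\sigma$ then lie between $|\cdot|^\alpha/C$ and $C|\cdot|^\alpha$.

Let $P$ be the stabilizing solution of the LQR equation $P=I+A^\top GA$, where $G=(P^{-1}+BB^\top)^{-1}$. Introduce a new input $v$ through
$$u_k=-B^\top G(Ax_k+Ew_k)+(I+B^\top PB)^{-1/2}v_k. \tag{10}$$
This substitution is a bijection between causal policies. The plant becomes
$$\begin{pmatrix}x_{k+1}\\y_k\end{pmatrix}=M_xx_k+M_vv_k+M_ww_k, \tag{11}$$
where
$$M_x=\begin{pmatrix}A_c\\C_c\end{pmatrix},\qquad A_c=A-BB^\top GA,\qquad C_c=\begin{pmatrix}I\\-B^\top GA\end{pmatrix}.$$
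The matrix $A_c$ is Schur stable. For $x_0=0$, we write the response as $y=Nv+Hw$.

The dual variable is $z=(\xi,\eta)\in\mathbb R^n\times\mathbb R^{n+d}$, of dimension $n'=2n+d$. For a function $f$ on $\mathbb R^n$, set
$$(\mathcal Lf)(z)=f(M_x^\top z)-f(\xi).$$
Let $\Sigma$ solve the convex program
$$\max_{\Sigma\succeq0}\ \log\det\Sigma\quad\text{subject to}\quad M_x^\top\Sigma M_x=\Sigma_{\xi\xi},\quad\operatorname{tr}\Sigma_{\eta\eta}\le1. \tag{12}$$
Lemma 4 shows that $\Sigma$ exists and is positive definite. Put $|z|_\Sigma=|\Sigma^{-1/2}z|$ and $\mathcal E=\{z:|z|_\Sigma\le1\}$.

Let $C_0$ be the constant of Lemma 3, and put $\rho(v)=\varepsilon|v|^\alpha/C_0$. Writing $f_t=t^{-\alpha}f(t\,\cdot)$, define
$$c_t(z)=\phi_t^*(\eta)+\rho^*(-M_v^\top z)-\big((1+\varepsilon)\sigma_t\big)^*(M_w^\top z). \tag{13}$$

The programs have four parameters: integers $D$ and $L$, and reals $\delta\in(0,1)$ and $\Theta>1$. Let $\mathcal N$ be the grid of points $(i/L)\Sigma^{1/2}\omega$, where $1\le i\le L$ and $\omega$ runs over a fixed finite $1/L$-net of the unit sphere.

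**Program $\mathsf P_t(\gamma)$.** Require the classical bounded-real condition $\|H\|_{L_\infty}<C_0$. Find a polynomial $V$ on $\mathbb R^n$, with monomials of degrees $2,\dots,D$, such that for all $z=(\xi,\eta)\in\mathcal N$,
$$-\Theta\le\mathcal LV(z)\le c_t(z)+\delta|z|_\Sigma, \tag{14a}$$
$$\Theta^{-1}\nabla^2V(0)\preceq\nabla^2V(\xi)\preceq\Theta\nabla^2V(0). \tag{14b}$$
These are LMIs in the coefficients of $V$.

### C. Proof of the Main Theorem

We first prove part (a) in a form that also applies to (11). For part (b), we establish bounds that are uniform in the plant, construct the polynomial, and then construct the controller.

#### 1) The exact condition

Consider any system of the form (11), with arbitrary matrices. Let the stage cost be $\phi(y)+\rho(v)$ and the disturbance cost be $\sigma(w)$. Here $\phi,\rho,\sigma\in\mathcal C$ are arbitrary, except that $\rho$ has bounded sublevel sets. For $p\in\mathcal C$, write $(p\oplus\phi)(x,y)=p(x)+\phi(y)$ and define
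$$\Gamma_p(\zeta)=\min_v\{\rho(v)+(p\oplus\phi)(\zeta+M_vv)\},$$
$$\mathcal Tp(x)=\sup_{w\in\operatorname{dom}\sigma}\{\Gamma_p(M_xx+M_ww)-\sigma(w)\}.$$

**Lemma 2.**

1. *For $p\in\mathcal C$, the inequality $\mathcal Tp\le p$ holds if and only if $\nu=p^*$ satisfies*
$$\nu(M_x^\top z)+\sigma^*(M_w^\top z)\le\nu(\xi)+\phi^*(\eta)+\rho^*(-M_v^\top z)\quad\forall z. \tag{15}$$
*In that case, a minimizing $v_k$ gives $p(x_{k+1})+\phi(y_k)+\rho(v_k)\le p(x_k)+\sigma(w_k)$.*
2. *Suppose that, from $x_0=0$, a causal policy keeps*
$$b_k=\sum_{i<k}[\sigma(w_i)-\phi(y_i)-\rho(v_i)]$$
*nonnegative for all $k$ and all disturbances in $\operatorname{dom}\sigma$. Then $p_j=\mathcal T^j0$ increases to the least fixed point $p_\star\in\mathcal C$ of $\mathcal T$. Moreover, $p_\star(x_k)\le b_k$ under that policy.*

*Proof.* Since $\rho$ has compact sublevel sets, the minimum defining $\Gamma_p$ is attained and $\Gamma_p\in\mathcal C$. Direct computation shows that $\Gamma_p^*$ is the right side of (15). The left side is the conjugate of
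$$\Psi(\zeta)=\inf\{p(x)+\sigma(w):M_xx+M_ww=\zeta\}.$$
The inequality $\mathcal Tp\le p$ means $\Gamma_p\le\Psi$. Since $\Gamma_p$ is closed and convex, this is equivalent to $\Psi^*\le\Gamma_p^*$. This proves 1).

For 2), we show by induction on $j$ that $p_j(x_k)\le b_k$ after every disturbance history. The case $j=0$ is the hypothesis. If the claim holds for $j$, then for every next disturbance $w_k\in\operatorname{dom}\sigma$ the policy gives
$$\rho(v_k)+\phi(y_k)+p_j(x_{k+1})-\sigma(w_k)\le b_k.$$
Hence $p_{j+1}(x_k)\le b_k$. In particular, $p_{j+1}(0)\le0$. The function $p_{j+1}$ is a supremum of closed convex functions, and it is nonnegative because $w=0$ is allowed. Thus $p_{j+1}\in\mathcal C$.

By monotonicity of $\mathcal T$, the $p_j$ increase to some $p_\star\in\mathcal C$ that lies below every fixed point in $\mathcal C$. Suppose that $\sup_j\Gamma_{p_j}(\zeta)=a<\infty$. The sets of $v$ on which the $j$-th objective is at most $a$ are nonempty, compact and nested. A common point shows that $\Gamma_{p_\star}(\zeta)\le a$. Thus $\Gamma_{p_j}\uparrow\Gamma_{p_\star}$, and exchanging suprema gives $\mathcal Tp_\star=p_\star$. ∎

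Apply Lemma 2 with $y=x$, $v=u$, $\phi=q$ and $\rho=r$. Then (15) is (6), and
$$\mathcal Tp(x)=q(x)+\sup_{w\in\operatorname{dom}\sigma}\{g(Ax+Ew)-\sigma(w)\},$$
where $g(x)=\min_u\{r(u)+p(x+Bu)\}$. Writing $g=g^{**}$ and exchanging suprema shows that (7) is the equation $p=\mathcal Tp$.

Lemma 2.2 gives (i)⇒(iii) and the description of all policies. Lemma 2.1 gives (iii)⇒(ii). Summing its one-step inequality gives (9), and hence (ii)⇒(i).

Finally, if $\sum_ks(w_k)<\infty$, then (9) gives $q(x_k)\to0$. A function in $\mathcal C$ that vanishes only at $0$ is bounded away from zero outside each ball about $0$, so $x_k\to0$. This proves part (a).

#### 2) Bounds that are uniform in the plant

We return to the setting of Section IV-B. The next two lemmas are proved in Appendices A and B.

**Lemma 3.** *We have $\|N\|_{\ell_1}\le C$. There is also a constant $C_0$, independent of $\varepsilon$, with the following property. If a policy achieves $\gamma$, then $\|H\|_{L_\infty}<C_0$, and that policy satisfies $\|v\|_\alpha^\alpha\le C_0\|w\|_\alpha^\alpha$ for all finitely supported $w$.*

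Define the norm $h(x)=\sum_{k\ge0}|C_cA_c^kx|$, and let $h^\circ$ be its dual norm. Set
$$\|z\|_h=\max\{h^\circ(\xi),|\eta|\},\qquad\psi(\xi)=\sum_{k\ge0}h^\circ\big((A_c^\top)^k\xi\big).$$

**Lemma 4.** *Program (12) has a positive definite solution, and:*

1. *$\|z\|_h\le|z|_\Sigma\le C_1\|z\|_h$;*
2. *$h^\circ(M_x^\top z)\le\|z\|_h$, $\ |M_v^\top z|\le\|N\|_{\ell_1}\|z\|_h$, and $|M_w^\top z|\le\|H\|_{\ell_1}\|z\|_h$;*
3. *$\mathcal L\psi(z)\le n|\eta|-h^\circ(\xi)$.*

In both implications of part (b) we have $\|H\|_{L_\infty}<C_0$, and so $\|H\|_{\ell_1}\le C$ by Lemma 1.2. Consequently, each of the three conjugates in (13) is a convex function of $z$ lying between $0$ and $C|z|_\Sigma^\beta$. By Lemma 1.1,
$$|c_t(z)-c_t(z')|\le C(|z|_\Sigma+|z'|_\Sigma)^{\beta-1}|z-z'|_\Sigma. \tag{16}$$

#### 3) Construction of the polynomial

The storage function $\nu$ itself has no uniform bound on the projection of $\mathcal E$. We therefore estimate its increment $\mathcal L\nu$, using only operations that commute with $\mathcal L$.

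**Lemma 5.** *For each $\delta\in(0,1)$, there are $D$ and $\Theta$, depending only on $\delta$ and $(n,d,l,\alpha,\kappa,\varepsilon)$, with the following property. If $\gamma$ is achievable, then for every $t>0$ some polynomial $V$ with monomials of degrees $2,\dots,D$ satisfies (14) on all of $\mathcal E$.*

*Proof.* By Lemma 3, an achieving policy satisfies
$$\sum_k[\phi(y_k)+\rho(v_k)]\le(1+\varepsilon)\sum_k\sigma(w_k)$$
for finitely supported $w$. By causality, the same holds over every finite horizon. Rescaling all signals by $t$ gives the same bound for $\phi_t$ and $\sigma_t$.

Lemma 2 now provides a fixed point $p\in\mathcal C$, which satisfies $p\ge q_t\ge|\cdot|^\alpha$. Its conjugate $\nu$ therefore satisfies
$$0\le\nu\le|\cdot|^\beta,\qquad\Delta:=c_t-\mathcal L\nu\ge0.$$

*Stationary smoothing.* Fix $\tau\in(0,1)$. Let $Z=\tau2^JZ_0$, where $Z_0$ is a centered Gaussian vector with covariance $\Sigma$. The integer $J\ge0$ is independent of $Z_0$, with $\Pr(J=j)$ proportional to $2^{-j(\beta+1)}$. Then $\mathbb E|Z|_\Sigma^\beta\le C\tau^\beta$.

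Write $\tilde f(z)=\mathbb Ef(z+Z)$ for functions of $z$, and $\tilde f(\xi)=\mathbb Ef(\xi+Z_\xi)$ for functions of $\xi$. By (12), the vectors $M_x^\top Z$ and $Z_\xi$ have the same law. Hence
$$F:=\mathcal L\tilde\nu=\tilde c_t-\tilde\Delta,\qquad F(0)=0. \tag{17}$$

*A Harnack inequality.* Let $f\ge0$ be continuous and of growth $O(1+|\cdot|^\beta)$, on either space. Use coordinates in which the relevant Gaussian covariance, $\Sigma$ or $\Sigma_{\xi\xi}$, is the identity. We claim that $\tilde f$ extends to an entire function, and that
$$|\tilde f(\zeta)|\le2^{n'+\beta+1}e^{2a^2/\tau^2}\tilde f(\zeta') \tag{18}$$
for all complex $\zeta$ and real $\zeta'$ of norm at most $a$.

Indeed, for real $x$,
$$-\operatorname{Re}(\zeta-x)^\top(\zeta-x)\le3a^2-\tfrac12|x|^2,\qquad|\zeta'-x|^2\le2a^2+2|x|^2.$$
The Gaussian density $\varphi_b$ with covariance $b^2I$ therefore satisfies
$$|\varphi_b(\zeta-x)|\le2^{n'}e^{2a^2/b^2}\varphi_{2b}(\zeta'-x).$$
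Take $b=\tau2^j$ and multiply by $f(x)\Pr(J=j)=2^{\beta+1}f(x)\Pr(J=j+1)$. Integrating in $x$ and summing over $j$ gives (18). The same domination proves analyticity.

*The increment.* By (17), $\tilde\Delta(0)=\tilde c_t(0)\le C\tau^\beta$. Thus $F$ is a signed sum of four smoothed nonnegative functions, each at most $C\tau^\beta$ at the origin. By (18),
$$|F(z)|\le C\tau^\beta e^{2a^2/\tau^2}\qquad\text{for complex }|z|_\Sigma\le a. \tag{19}$$

Take $a=\tau$. The Schwarz lemma on complex lines gives $|F(z)|\le C\tau^{\beta-1}|z|_\Sigma$ for $|z|_\Sigma\le\tau$. The linear part of $F$ obeys this bound everywhere, and $c_t$ obeys it for $|z|_\Sigma\le\tau$. For real $z$ with $\tau\le|z|_\Sigma\le1$, (16) and (17) give
$$F(z)-c_t(z)\le\mathbb E|c_t(z+Z)-c_t(z)|\le C\tau|z|_\Sigma^{\beta-1}.$$
Together, these bounds show that $F\le c_t+C\tau^{\min(1,\beta-1)}|z|_\Sigma$ on $\mathcal E$.

Let $V$ consist of the terms of degrees $2,\dots,D$ in the Taylor series of $\tilde\nu$ at $0$. Linear substitutions preserve degrees, so $\mathcal LV$ consists of the corresponding terms of $F$. By (19) with $a=2$ and Cauchy's estimate, the degree-$j$ term of $F$ has modulus at most $Ce^{8/\tau^2}(|z|_\Sigma/2)^j$. On $\mathcal E$, we obtain
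$$|\mathcal LV|\le Ce^{8/\tau^2},\qquad\mathcal LV\le c_t+C\big(\tau^{\min(1,\beta-1)}+2^{-D}e^{8/\tau^2}\big)|z|_\Sigma.$$
Choosing $\tau$ small, and then $D$ and $\Theta$ large, gives (14a).

*The Hessian.* Fix a direction $e$. The second differences of $\nu$ in that direction are nonnegative, so (18) applies to them. Passing to the limit, $f=\partial_e^2\tilde\nu$ satisfies
$$|f(\zeta)|\le\Theta_0f(\zeta'),\qquad\Theta_0=2^{n'+\beta+1}e^{8/\tau^2},$$
for complex $\zeta$ and real $\zeta'$ in the ball of radius $2$.

If $z\in\mathcal E$, then $\xi$ lies in the unit ball for $\Sigma_{\xi\xi}$. Hence $\Theta_0^{-1}f(0)\le f(\xi)\le\Theta_0f(0)$. Since $\partial_e^2V$ is the Taylor polynomial of $f$ of degree $D-2$, Cauchy's estimate gives
$$|\partial_e^2V(\xi)-f(\xi)|\le2^{2-D}\Theta_0f(\xi)\le\tfrac12f(\xi)$$
for large $D$. As $f(0)=\partial_e^2V(0)$, (14b) holds whenever $\Theta\ge2\Theta_0$. ∎

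Lemmas 3 and 5 prove the first implication of part (b), for every choice of $\delta$ and $L$.

#### 4) A controller for one range of amplitudes

**Lemma 6.** *Given $\delta,D,\Theta$, there is an $L$, depending only on these and on $(n,d,l,\alpha,\kappa,\varepsilon)$, with the following property. A feasible point of $\mathsf P_t(\gamma)$ yields a causal time-invariant map $\mathcal K_t:w\mapsto v$ and a convex function $\hat\phi$, with $0\le\hat\phi\le\phi$, such that for all $T$ and $w$,*
$$\sum_{k=0}^T[\hat\phi(y_k)+\rho(v_k)]\le(1+\varepsilon)\sum_{k=0}^T\sigma(w_k). \tag{20}$$
*Moreover, $\hat\phi(y)\ge\phi(y)-C\delta t|y|^{\alpha-1}$ for $|y|\le t/C$, where $C$ does not depend on $\delta,D,\Theta,L$.*

*Proof.* By rescaling, we may take $t=1$.

*From the grid to the ellipsoid.* Measure lengths and derivatives in $|\cdot|_\Sigma$. By equivalence of norms, there is $\lambda=\lambda(n',D)$ such that the first and second derivatives of any polynomial $f$ of degree at most $D$ are bounded on $\mathcal E$ by $\lambda\sup_{\mathcal E}|f|$. Every point of $\mathcal E$ is within $2/L$ of $\mathcal N$. Thus $\sup_{\mathcal E}|f|\le2\max_{\mathcal N}|f|$ once $L\ge4\lambda$.

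In particular, (14a) gives $|\mathcal LV|\le2(\Theta+C)$ on $\mathcal E$. The function
$$(a,\omega)\mapsto a^{-1}(\mathcal LV-c_1)(a\Sigma^{1/2}\omega),\qquad0<a\le1,\quad|\omega|=1,$$
then has a modulus of continuity depending only on the listed parameters. Indeed, its polynomial part is Lipschitz. Its other part is at most $Ca^{\beta-1}$ in modulus, and is Lipschitz away from $a=0$ by (16). For large $L$, it follows that
$$\mathcal LV\le c_1+2\delta|z|_\Sigma\quad\text{on }\mathcal E.$$

Next take $f(z)=\partial_e^2V(\xi)$. Since $\Theta>1$, (14b) forces $f(0)\ge0$. It also gives $\sup_{\mathcal E}|f|\le2\Theta f(0)$. Hence
$$f\ge(\Theta^{-1}-4\lambda\Theta/L)f(0)\ge0\quad\text{on }\mathcal E$$
for large $L$. Thus $V$ is convex on the projection of $\mathcal E$. It is nonnegative there because $V(0)=0$ and $\nabla V(0)=0$.

*An exact storage function.* Define two members of $\mathcal C$ by
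$$\hat\nu(\xi)=V(\xi)+2C_1\delta\psi(\xi)\qquad\text{if }h^\circ(\xi)\le1/C_1,$$
$$\hat\phi^*(\eta)=\phi^*(\eta)+2C_1(n+1)\delta|\eta|\qquad\text{if }|\eta|\le1/C_1,$$
with the value $+\infty$ elsewhere. We check (15) for $\hat\nu$ and the costs $\hat\phi$, $\rho$, $(1+\varepsilon)\sigma$.

The right side is finite only if $\|z\|_h\le1/C_1$. For such $z$, Lemma 4 gives $z\in\mathcal E$ and $h^\circ(M_x^\top z)\le1/C_1$. It also gives
$$\mathcal L\hat\nu\le c_1+2C_1\delta\big(h^\circ(\xi)+|\eta|\big)+2C_1\delta\big(n|\eta|-h^\circ(\xi)\big),$$
which is the required inequality.

Let $\mathcal K_1$ run a copy of (11) from the zero state under the minimizing feedback of Lemma 2.1, with $p=\hat\nu^*$. The minimizer is unique because $\rho$ is strictly convex. Summing the one-step inequality gives (20).

Since $\hat\phi^*\ge\phi^*$, we have $\hat\phi\le\phi$. If $|y|\le1/C$, then by Lemma 1.1 a subgradient $\eta$ of $\phi$ at $y$ has norm at most $1/C_1$. Therefore
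$$\hat\phi(y)\ge\eta^\top y-\hat\phi^*(\eta)\ge\phi(y)-C\delta|y|^{\alpha-1}.\qquad∎$$

#### 5) Assembling the controller

Write $\Phi(y)=\sum_k\phi(y_k)$. The next lemma, proved in Appendix C, says that inputs of well-separated amplitudes hardly interact.

**Lemma 7.** *Let $\|H\|_{L_\infty}<C_0$, and let $m$ exceed a sufficiently large constant $C$. Let $0=a_0<a_1<\dots<a_J=\infty$, with $a_j\ge m^2a_{j-1}$. For $1\le j\le J$, let $v^j,w^j\in\ell_\alpha$ have all their nonzero samples of norm in $[ma_{j-1},a_j/m]$. Put*
$$y^j=Nv^j+Hw^j,\qquad y=\sum_jy^j,\qquad y_k^{[j]}=y_k\mathbf 1\{a_{j-1}\le|y_k|<a_j\}.$$
*Then*
$$\sum_j|\Phi(y^{[j]})-\Phi(y^j)|\le Cm^{-1/\beta}\sum_j\big(\|v^j\|_\alpha^\alpha+\|w^j\|_\alpha^\alpha\big).$$

Let $m$ be a large integer, to be fixed below. Put $\Lambda=m^{4m}$ and $\delta=\Lambda^{-m-3}$. Take $D$ and $\Theta$ from Lemma 5, and then $L$ from Lemma 6. None of the constants $C$ below depends on $m$.

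For $j\in\mathbb Z$ and $0\le i\le m$, define
$$w_k^j=w_k\mathbf 1\{\Lambda^{j+1}\le|w_k|<\Lambda^{j+m}\},\qquad v^j=\mathcal K_{\Lambda^{j+m+2}}(w^j),$$
$$v_k^{j,i}=v_k^j\,\mathbf 1\{m^{-2i}\Lambda^{j+1}\le|v_k^j|\le m^{2i}\Lambda^{j+m}\}.$$
The controller is (10) with
$$v=\frac1{m^2}\sum_{j\in\mathbb Z}\sum_{i=0}^{m-1}v^{j,i}. \tag{21}$$
By (20), $v^j$ stays zero until $w^j$ becomes nonzero, so the sum is finite at each time. By causality, it suffices to bound $\Phi(Nv+Hw)$ for finitely supported $w$. For such $w$, (20) gives $\|v^j\|_\alpha\le C\|w^j\|_\alpha$.

*One range.* Fix $j$ and $i<m$, and put $e^i=v^{j,i+1}-v^{j,i}$. The signal $v^j-e^i$ splits into a low part, the part $v^{j,i}$, and a high part. Attach $w^j$ to the middle part. Lemma 7 applies with
$$a_1=m^{-2i-1}\Lambda^{j+1},\qquad a_2=m^{2i+1}\Lambda^{j+m}.$$

The interval $[a_1,a_2]$ lies in $[\Lambda^j,\Lambda^{j+m+1}]$. For $|y|$ in this interval and $t=\Lambda^{j+m+2}$, we have $|y|\le t/\Lambda$ and $\delta t\le|y|/\Lambda$. Lemma 6 thus gives $\phi(y)\le\hat\phi(y)+C|y|^\alpha/m$ there. With $y'=N(v^j-e^i)+Hw^j$, we obtain
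$$
\begin{aligned}
\Phi(Nv^{j,i}+Hw^j)&\le\sum_k\hat\phi(y'_k)+Cm^{-1/\beta}\|w^j\|_\alpha^\alpha\\
&\le(1+\varepsilon)\sum_k\sigma(w_k^j)+C\|w^j\|_\alpha^{\alpha-1}\|e^i\|_\alpha+Cm^{-1/\beta}\|w^j\|_\alpha^\alpha.
\end{aligned}
$$
The second line uses (20), and (3) applied to $\hat\phi$.

The signals $e^i$ are disjointly supported parts of $v^j$, so $m^{-1}\sum_i\|e^i\|_\alpha\le m^{-1/\alpha}\|v^j\|_\alpha$. With $\vartheta=m^{-1/\alpha}+m^{-1/\beta}$, this gives
$$\frac1m\sum_{i=0}^{m-1}\Phi(Nv^{j,i}+Hw^j)\le(1+\varepsilon+C\vartheta)\sum_k\sigma(w_k^j). \tag{22}$$

*All ranges.* For a residue $b$ modulo $m$ and for $i<m$, set
$$y^{b,i}=\sum_{j\equiv b}(Nv^{j,i}+Hw^j).$$
Only finitely many terms are nonzero. The nonzero input samples of the $j$-th term have norms in $[m^2\Lambda^{j+1/2},\,m^{-2}\Lambda^{j+m+1/2}]$. Lemma 7, with thresholds $\Lambda^{j+1/2}$ for $j\equiv b$, therefore gives
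$$\Phi(y^{b,i})\le\sum_{j\equiv b}\Phi(Nv^{j,i}+Hw^j)+C\vartheta\|w\|_\alpha^\alpha.$$
Here we used that the $w^j$ with $j\equiv b$ are disjointly supported parts of $w$. By (22) and convexity, the average $\bar y=m^{-2}\sum_{b,i}y^{b,i}$ satisfies
$$\Phi(\bar y)\le(1+\varepsilon+C\vartheta)\sum_k\sigma(w_k).$$

Each nonzero sample $w_k$ belongs to exactly $m-1$ of the signals $w^j$. Hence $Nv+Hw=\bar y+Hw/m$. Since $\|\bar y\|_\alpha\le C\|w\|_\alpha$, one more use of (3) gives
$$\Phi(Nv+Hw)\le(1+\varepsilon+C\vartheta)\sum_k\sigma(w_k).$$

Fix $m$ so large that $C\vartheta\le\varepsilon$. Since $1+2\varepsilon\le(1+\varepsilon)^2$, the level $(1+\varepsilon)\gamma$ is achieved. All parameters were chosen from $(n,d,l,\alpha,\kappa,\varepsilon)$ alone. For homogeneous costs, $c_t$ does not depend on $t$.

This proves Theorem 2. Corollary 1 follows by taking $\kappa=\max(n,d,l)^{\alpha/2}$. ∎

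## V. Discussion on the Controller Synthesis

Under Assumptions 1 and 2, the designer prescribes $q,r,s$ and proceeds in three steps.

1. **Normalization.** Solve one LQR equation and the program (12).
2. **Feasibility.** Solve $\mathsf P_t(\gamma)$ for $t=\Lambda^j$. Infeasibility at any scale proves that no causal controller achieves $\gamma$.
3. **Implementation.** Apply (10) with (21). Each active branch solves a convex problem in $v\in\mathbb R^d$ per step, with no prediction horizon.

The signal $v$ depends only on $w$. A nonzero initial state therefore adds only $A_c^kx_0$ to the state, and $x_k\to0$ for every $x_0$ and every $w\in\ell_\alpha$.

For nonhomogeneous costs there are infinitely many scales. If the nonzero disturbance samples are known to have norms in $[w_-,w_+]$, then (21) uses at most $m+\log_\Lambda(w_+/w_-)$ branches. Only the corresponding programs are needed for the guarantee on those disturbances.

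**Remark 2.** Part (b) is a structural result, and we do not claim that it gives a practical algorithm. The degree supplied by the proof is exponential in a power of $1/\varepsilon$, and the grid is larger still. The uniformity concerns the size of the programs. Their numerical conditioning, and the cost of evaluating the norms $h^\circ$ and $\psi$ in the controller, may depend on the plant.

**Remark 3.** Hard constraints, exponential penalties and costs with different growth exponents are covered by part (a), but not by part (b).

## VI. Applications and Examples

### A. Smooth costs for which the Riccati-like identity has no solution

Consider $x_{k+1}=ax_k+u_k+w_k$, with $a\ne0$ and
$$q(x)=x^2,\qquad r(u)=u^2,\qquad s(w)=w^2+2(1-\cos w).$$
These costs are analytic, even and strictly convex, and $w^2\le s(w)\le2w^2$. They satisfy the hypotheses on $q,r,s$ in Theorem 1, as well as Assumptions 1 and 2. The policy $u_k=-ax_k-w_k$ achieves every $\gamma\ge1$. At these levels, (6), (7) and all the programs $\mathsf P_t(\gamma)$ are solvable.

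In contrast, (2) has no solution with $p-q$ convex, at any level. If it had one, then $\xi^2/4-p^*(\xi)$ would be convex, by the duality between strong convexity and smoothness. Identity (2) would then make
$$\xi^2/2-\sigma^*(\xi)=\big[\xi^2/4-p^*(\xi)\big]+(p-q)^*(a\xi)$$
convex. By the same duality, $\gamma^2s''\ge1$ everywhere, which contradicts $s''(\pi)=0$.

### B. A lightly damped mode

Let $A=\lambda U$, where $0<\lambda<1$ and $U$ rotates the plane by one radian. Take $B=0$ and $E=I$, and let all costs be $|\cdot|^\alpha$. In rotating coordinates, the plant is convolution with $(\lambda^k)$, so $\gamma_{\rm opt}^{2/\alpha}=1/(1-\lambda)$. Over horizon $T$, the corresponding induced norm is at most $T$. Value iteration from zero therefore needs a horizon of order at least $1/(1-\lambda)$ to reach any fixed fraction of the optimal level.

Next, suppose that a storage function is a power of the gauge of a polygon with $J$ vertices. The polygon must be invariant under $A$. Writing its vertices as complex numbers shows that $\lambda e^{\mathrm i}$ is an eigenvalue of a $J\times J$ stochastic matrix. If $J$ stayed bounded along a sequence $\lambda\to1$, compactness would make $e^{\mathrm i}$ such an eigenvalue. This is impossible, because unimodular eigenvalues of stochastic matrices are roots of unity.

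Both the horizon and the number of vertices thus diverge as $\lambda\to1$. The size of the program in Corollary 1 stays fixed, for these norms and for all others.

## VII. Conclusion

Full-information $H_\infty$ control with convex costs satisfying Assumption 1 is equivalent to an inequality that is linear in the conjugate storage function. For stabilizable plants and costs of a common power growth, this inequality reduces, at a loss of $1+\varepsilon$, to LMIs whose size does not depend on the system matrices. It remains open whether the size can be made polynomial in $1/\varepsilon$, and whether a uniform bound holds under hard constraints.

## Appendix

### A. Proof of Lemma 3

Extend all signals by zero to negative times. Completing the square with (10) gives
$$|u_k|^2+x_{k+1}^\top Px_{k+1}=|v_k|^2+(Ax_k+Ew_k)^\top G(Ax_k+Ew_k).$$
Let $w$ be supported at time $0$, and let $v\in\ell_2$ be supported on $k\ge0$. Summing and using $P=I+A^\top GA$ yields
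$$\|Nv+Hw\|_2^2=\|v\|_2^2+w_0^\top E^\top GEw_0.$$

Thus $N^\top N=I$, and Lemma 1.2 gives $\|N\|_{\ell_1}\le C$. The cross term vanishes, so the kernel of $Y=N^\top H$ is supported on negative times. If $B_c$ is the state block of $M_v$, then
$$Y_{-k}=B_c^\top(A_c^\top)^{k-1}\sum_{j\ge0}(C_cA_c^j)^\top H_j,\qquad k\ge1.$$
Each scalar entry of the block Hankel matrix $(Y_{-1-i-j})_{i,j\ge0}$ therefore defines a Hankel matrix of rank at most $n$.

Now let a policy achieve $\gamma$, and let $w$ be finitely supported. Then $\|y\|_\alpha\le C\|w\|_\alpha$, and $v\in\ell_\alpha$ by (10). From $y=Nv+Hw$, we get
$$N^\top y=v+Yw,\qquad(I-NN^\top)y=(I-NN^\top)Hw. \tag{23}$$

Since $v$ vanishes at negative times, the first identity bounds the $\ell_\alpha$ norm of the Hankel matrix by $C$. Lemmas 1.3 and 1.2, applied entrywise, give $\|Y\|_{\ell_1}\le C$.

By shift invariance and density, the second identity bounds the $\ell_\alpha$ norm of the convolution $(I-NN^\top)H$ by $C$. Lemma 1.3 then bounds its $\ell_2$ norm.

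Finally, $H=NY+(I-NN^\top)H$ and $v=N^\top y-Yw$. Both claimed bounds follow, and no constant in this proof involves $\varepsilon$. ∎

### B. Proof of Lemma 4

The dual norm of $\|\cdot\|_h$ assigns to $\zeta=(x,y)$ the value $h(x)+|y|$.

*Part 1.* Let $\Sigma'$ be feasible in (12), and put $a(x)=(x^\top\Sigma'_{\xi\xi}x)^{1/2}$. Since $\Sigma'_{\eta\eta}\preceq I$, the triangle inequality gives
$$(\zeta^\top\Sigma'\zeta)^{1/2}\le a(x)+|y|.$$
Taking $\zeta=M_xx$ gives $a(x)\le a(A_cx)+|C_cx|$. Iterating gives $a\le h$. Thus the feasible set is compact, and $(\zeta^\top\Sigma'\zeta)^{1/2}\le h(x)+|y|$.

Conversely, fix $\zeta\ne0$. The impulse response $(y,C_cx,C_cA_cx,\dots)$ has $\ell_1$ norm $h(x)+|y|$. By Lemma 1.2, there is a frequency $\omega$ at which
$$X=y+C_c(e^{\mathrm i\omega}I-A_c)^{-1}x$$
has norm at least $(h(x)+|y|)/C$. Put
$$\eta=\bar X/|X|,\qquad\xi=(e^{\mathrm i\omega}I-A_c^\top)^{-1}C_c^\top\eta,\qquad z=(\xi,\eta).$$
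Then $M_x^\top z=e^{\mathrm i\omega}\xi$. Hence $\Sigma'=\operatorname{Re}(z\bar z^\top)$ is feasible, and $\zeta^\top\Sigma'\zeta=|X|^2$.

The feasible matrices thus have no common null vector. By convexity, one of them is positive definite, and so is the maximizer $\Sigma$. First-order optimality gives $\operatorname{tr}(\Sigma^{-1}\Sigma')\le n'$, and hence $\Sigma'\preceq n'\Sigma$, for every feasible $\Sigma'$. Therefore
$$C_1^{-1}(h(x)+|y|)\le(\zeta^\top\Sigma\zeta)^{1/2}\le h(x)+|y|.$$
Passing to dual norms proves 1).

*Part 2.* The dual norm of $\|\cdot\|_h$ takes the values $h(x)$, $\sum_k|N_kv|$ and $\sum_k|H_kw|$ at $M_xx$, $M_vv$ and $M_ww$, respectively. Transposing gives 2).

*Part 3.* Choose an Auerbach basis $e_1,\dots,e_n$ for $h$, that is, unit vectors maximizing the absolute determinant. Every vector in the unit ball has coordinates in $[-1,1]$ in this basis, so $h^\circ(\xi)\le\sum_i|e_i^\top\xi|$. Hence
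$$\psi(C_c^\top\eta)\le\sum_i\sum_k|\eta^\top C_cA_c^ke_i|\le n|\eta|.$$
Since $\psi$ is a norm and $\psi(A_c^\top\xi)=\psi(\xi)-h^\circ(\xi)$, part 3) follows. ∎

### C. Proof of Lemma 7

Let $W_j=\|v^j\|_\alpha^\alpha+\|w^j\|_\alpha^\alpha$ and $W=\sum_jW_j$. The operators $N$ and $H$ have norm at most $C$ on every $\ell_a$, $1\le a\le\infty$. For large $m$, this gives
$$\sum_{j\le i}|y_k^j|\le Ca_i/m\le a_i\quad(i<J),\qquad\|y^j\|_1\le C(ma_{j-1})^{1-\alpha}W_j\quad(j\ge2). \tag{24}$$
At each time, the nonzero samples $v_k^j$ have geometrically separated norms, and so do the samples $w_k^j$. Thus $\|y\|_\alpha^\alpha\le CW$.

Fix $k$, and let $i$ satisfy $a_{i-1}\le|y_k|<a_i$. Call an index $j\ge2$ *small* if $|y_k^j|\le4a_{j-1}$. Let $U_k$ be the sum of $|y_k^j|$ over the small indices. We claim that
$$\sum_{j>i}|y_k^j|\le4U_k.$$
This is clear if every $j>i$ is small. Otherwise, let $j>i$ be the largest index that is not small. By (24),
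$$4a_{j-1}<|y_k^j|\le|y_k|+\sum_{j'<j}|y_k^{j'}|+U_k\le2a_{j-1}+U_k.$$
Hence $a_{j-1}\le U_k/2$ and $|y_k^j|\le2U_k$. The sum in the claim is then at most $a_{j-1}+2U_k+U_k\le4U_k$.

Combining the claim with (24), we obtain
$$\sum_j|y_k^{[j]}-y_k^j|^\alpha\le2\Big(\sum_{j\ne i}|y_k^j|\Big)^\alpha\le C\big(m^{-\alpha}|y_k|^\alpha+U_k^\alpha\big). \tag{25}$$

The small indices with $a_{j-1}\le U_k/16$ contribute at most $U_k/2$ to $U_k$, by a geometric sum. The other small indices therefore contribute at least $U_k/2$, which gives
$$U_k^\alpha\le C\sum_{j\ge2}a_{j-1}^{\alpha-1}|y_k^j|.$$
By (24), $\sum_kU_k^\alpha\le Cm^{1-\alpha}W$. Summing (25) over $k$ yields
$$\sum_j\|y^{[j]}-y^j\|_\alpha^\alpha\le Cm^{1-\alpha}W.$$
Finally, apply (3) to $\phi$, with sequences indexed by the pairs $(j,k)$. The resulting bound is $CW^{1/\beta}(m^{1-\alpha}W)^{1/\alpha}=Cm^{-1/\beta}W$. ∎
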